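\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\so}{\sigma^2_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal sub-Gaussian variance proxy for Dirichlet and Pitman--Yor processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal sub-Gaussian variance proxy of linear functionals of the Pitman--Yor process with discount $\alpha$ and concentration $\theta$, including the Dirichlet process. We give a variational formula in terms of the base measure. For every functional and all parameters, it is a variance proxy and exceeds the optimal one by a factor of at most $10/(1-\alpha)$. It becomes exact at both ends of the range of $\theta$, and it also yields exact values at finite $\theta$. In particular, Hoeffding's lemma holds for all $\theta$ with the worst-case variance $(1-\alpha)/(4(\theta+1))$ as proxy if and only if $\alpha\le(7-3\sqrt5)/2$. Beyond a second threshold, the best constant no longer depends on the discount. We also find the exact boundary of strict sub-Gaussianity for symmetric 3-mass base measures, and show that Dirichlet means of discrete uniform laws are strictly sub-Gaussian. The main tool is an entropy identity for exponentially tilted Dirichlet means.
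\end{abstract}

\section{Introduction}

Sub-Gaussian random variables go back to \citet{kahane} and \citet{bk}. A variance proxy gives a Gaussian tail bound and adds up over independent sums, which makes it a basic quantity in the theory of concentration \citep{blm}. In Bayesian statistics, proxies for posterior functionals control the accuracy of adaptively chosen queries \citep{elder}.

\begin{definition}[Optimal variance proxy]
For an integrable random variable $Y$, let $M_Y(\lambda):=\ln\E[e^{\lambda(Y-\E Y)}]$ and
\[
\so[Y]:=\sup_{\lambda\neq0}\frac{2M_Y(\lambda)}{\lambda^2}\in\big[\Var[Y],+\infty\big].
\]
Any number $\sigma^2\ge\so[Y]$ is a \emph{variance proxy}. We call $Y$ \emph{strictly sub-Gaussian} if $\so[Y]=\Var[Y]<\infty$.
\end{definition}

\begin{definition}[Pitman--Yor means]
Let $0\le\alpha<1$, $\theta>-\alpha$, and let $H$ be the law of a non-constant integrable real variable $X$. Take independent variables $X_j\sim H$ and $V_j\sim\mathrm{Beta}(1-\alpha,\theta+j\alpha)$, and put $W_j:=V_j\prod_{i<j}(1-V_i)$. The \emph{Pitman--Yor process} \citep{py} and its \emph{mean} are
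\[
P:=\sum_{j\ge1}W_j\delta_{X_j},\qquad Y:=\sum_{j\ge1}W_jX_j .
\]
For $\alpha=0$, $P$ is the \emph{Dirichlet process} \citep{ferguson} and $Y$ is a \emph{Dirichlet mean}.
\end{definition}

Any linear functional $\int f\,dP$ of a Pitman--Yor process on an arbitrary space has this form, with $H$ the law of $f$ under the base measure. Dirichlet means also include the Bayesian bootstrap and quadratic forms of a uniform vector on a sphere. The first two moments are $\E Y=\E X$ and $\Var[Y]=\frac{1-\alpha}{\theta+1}\Var[X]$.

Optimal proxies have mostly been found one family at a time, starting from an explicit moment-generating function. Examples are the Bernoulli law \citep{ks}, several other bounded laws \citep{amn}, and equally spaced 3-mass and discrete uniform laws \citep{ama}. The last paper ends by proposing the study of optimal proxies for Dirichlet, Pitman--Yor and Gibbs-type processes. Here the base measure is arbitrary and $M_Y$ has no usable closed form.

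Two earlier results are closest to ours, and both concern $\alpha=0$. \citet{ma} used Kummer's differential equation to find the optimal proxy of the Beta law, which is the case of a Bernoulli base, and of a Dirichlet vector in its worst direction in the simplex. They proved the bound
\begin{equation}\label{eq:elder}
\so[\mathrm{Beta}(\theta p,\theta(1-p))]\le\frac1{4(\theta+1)}
\end{equation}
conjectured by \citet{elder}. For a general bounded base, \citet{perrault24} proved that
\begin{equation}\label{eq:perrault}
\ln\E[e^{\lambda Y}]\le\sup_\nu\Big\{\lambda\int x\,d\nu-\theta\,\KL(H\|\nu)\Big\},
\end{equation}
and related tail bounds are in \citet{belomestny} and \citet{perrault25}. Inequality \eqref{eq:perrault} matches the large deviations as $\theta\to\infty$, which \citet{feng} obtained for all $\alpha$. However, the proxy that it gives is always strictly larger than the variance, diverges as $\theta\to0$, and is infinite for unbounded $X$. So it cannot identify strict sub-Gaussianity, nor in general the order of magnitude of $\so[Y]$.

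\paragraph{Contributions and outline.}
Section~\ref{sec:charac} gives a two-sided characterization of $\so[Y]$ for every $H$, $\alpha$ and $\theta$ (Theorem~\ref{thm:main}). Its upper bound has constant one and yields a necessary and sufficient condition for $Y$ to be strictly sub-Gaussian for all $\theta$ (Corollary~\ref{cor:strict}). The proof rests on an entropy identity (Proposition~\ref{prop:identity}). Section~\ref{sec:hoeffding} determines the best constant in Hoeffding's lemma for each discount and exhibits two phase transitions (Theorem~\ref{thm:hoeffding}). Section~\ref{sec:three} extends the threshold $p=\frac16$ of \citet{ama} to an exact boundary over the whole Pitman--Yor family (Theorem~\ref{thm:three}). Section~\ref{sec:uniform} treats the discrete uniform base (Theorem~\ref{thm:uniform}). Proofs are in the appendices.

\section{Characterization of the optimal variance proxy}\label{sec:charac}

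We write $\nu(g):=\int g\,d\nu$, and use throughout
\[
\beta:=1-\alpha,\qquad\gamma:=\frac1{1-\alpha},\qquad s:=\frac{1-\alpha}{\theta+1}\in(0,1).
\]
Let $\mathcal N$ be the set of probability measures $\nu=\rho H\neq H$ such that $\ln\rho$ is bounded. For $\nu\in\mathcal N$, the shift of the mean and the R\'enyi divergence are
\[
\delta(\nu):=\int x\,d\nu-\E X,\qquad D_\gamma(H\|\nu):=\frac1{\gamma-1}\ln H(\rho^{1-\gamma}),
\]
with $D_1(H\|\nu):=\KL(H\|\nu)=-H(\ln\rho)$. Define
\[
\Sigma_{\alpha,\theta}(H):=\sup_{\nu\in\mathcal N}\frac{\delta(\nu)^2}{2\max\{\KL(\nu\|H),\,(\theta+1)D_\gamma(H\|\nu)\}},
\qquad
S_\alpha(H):=\sup_{\nu\in\mathcal N}\frac{\delta(\nu)^2}{2D_\gamma(H\|\nu)}.
\]
Note that the two divergences in $\Sigma_{\alpha,\theta}$ are taken in opposite directions. In our main result, infinite values are allowed.

\begin{theorem}[Optimal variance proxy of Pitman--Yor means]\label{thm:main}
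Let $0\le\alpha<1$.
\begin{enumerate}
\item[\textbf{(i)}] For every $\theta>-\alpha$,
\[
\frac{1-\alpha}{10}\,\Sigma_{\alpha,\theta}(H)\;\le\;\so[Y]\;\le\;\Sigma_{\alpha,\theta}(H)\;\le\;\frac{S_\alpha(H)}{\theta+1}.
\]
\item[\textbf{(ii)}] As $\theta\downarrow-\alpha$, both $\so[Y]$ and $\Sigma_{\alpha,\theta}(H)$ tend to $\so[X]$. As $\theta\to\infty$, both $(\theta+1)\so[Y]$ and $(\theta+1)\Sigma_{\alpha,\theta}(H)$ tend to $S_\alpha(H)$.
\end{enumerate}
In particular, $\sup_{\theta>-\alpha}(\theta+1)\so[Y]=S_\alpha(H)$.
\end{theorem}

Since $(\theta+1)\Var[Y]=\beta\Var[X]$ does not depend on $\theta$, we get at once the following criterion.

\begin{corollary}[Strict sub-Gaussianity]\label{cor:strict}
Fix $\alpha$ and assume $\Var[X]<\infty$. Then $Y$ is strictly sub-Gaussian for every $\theta>-\alpha$ if and only if
\[
D_\gamma(H\|\nu)\ge\frac{\gamma\,\delta(\nu)^2}{2\Var[X]}\qquad\text{for all }\nu\in\mathcal N.
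\]
\end{corollary}

\begin{remark}
The upper bound can be very accurate at moderate $\theta$. For $\alpha=0$, $\theta=4$ and a Bernoulli base with mean $\frac14$, we have $Y\sim\mathrm{Beta}(1,3)$, $\Var[Y]=0.0375$, $\so[Y]\approx0.0481$ and $S_0(H)/(\theta+1)\approx0.0485$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also covers posteriors. Suppose that the prior has a non-atomic base measure and that $n$ observations take $k$ distinct values $z_j$ with multiplicities $n_j$. The posterior is a mixture of the $\delta_{z_j}$ and of an independent $(\alpha,\theta+k\alpha)$ process, with Dirichlet weights of parameters $n_j-\alpha$ and $\theta+k\alpha$ \citep{pitman96}. By \eqref{eq:composition} below, the posterior law of $\int f\,dP$ is therefore a Dirichlet mean with concentration $\theta+n$. Its base is proportional to $(\theta+k\alpha)H_\alpha+\sum_j(n_j-\alpha)\delta_{f(z_j)}$, where $H_\alpha$ is the law of the $(\alpha,0)$ mean and $H_0=H$.
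\end{remark}

The upper bound starts from the equation
\begin{equation}\label{eq:tangency}
\lambda M_Y'(\lambda)=2M_Y(\lambda),
\end{equation}
which \citet{ama} use to locate the optimal proxy. The two Kullback--Leibler divergences between the law of $Y$ and its exponential tilt are $M_Y$ and $\lambda M_Y'-M_Y$, so \eqref{eq:tangency} says that they are equal. The next identity bounds a divergence on the base space by a combination of these two.

\begin{proposition}[Entropy identity for Dirichlet means]\label{prop:identity}
Let $\alpha=0$, $\theta>0$, and let $X$ be bounded and centered. Let $\nu_\lambda=\rho_\lambda H$ be the law of $X_1$ under the probability with density $e^{\lambda Y-M_Y(\lambda)}$. For every $\lambda>0$, we have $\delta(\nu_\lambda)=M_Y'(\lambda)$ and
\[
M_Y(\lambda)+\theta\big(\lambda M_Y'(\lambda)-M_Y(\lambda)\big)-(\theta+1)^2\,\KL(H\|\nu_\lambda)
=\theta\int_0^\lambda t\,\Var_{x\sim\nu_t}\Big[x+\frac{\theta+1}{t\rho_t(x)}\Big]dt .
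\]
\end{proposition}

At a solution of \eqref{eq:tangency}, this gives $(\theta+1)\KL(H\|\nu_\lambda)\le M_Y(\lambda)$. That consequence extends to all parameters, including negative $\theta$.

\begin{proposition}[Transfer to the base measure]\label{prop:transfer}
Let $X$ be bounded, and suppose that $\lambda\ne0$ is a global maximizer of $2M_Y(\lambda)/\lambda^2$. Then some $\nu\in\mathcal N$ satisfies
\[
\delta(\nu)=M_Y'(\lambda),\qquad\max\{\KL(\nu\|H),\,(\theta+1)D_\gamma(H\|\nu)\}\le M_Y(\lambda).
\]
\end{proposition}

The proofs are given in Appendix~\ref{app:charac}.

\section{Application to bounded functionals}\label{sec:hoeffding}

Let $X$ take values in $[0,1]$ and have mean $p$. Write $d_\gamma(p\|x)$ for the R\'enyi divergence between Bernoulli laws with means $p$ and $x$. The kernel that sends $t\in[0,1]$ to the Bernoulli law with mean $t$ preserves means and does not increase $D_\gamma$. So Theorem~\ref{thm:main} gives a counterpart of the inequality of \citet{ks}:
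\begin{equation}\label{eq:KS}
\so[Y]\le\frac1{\theta+1}\,\sup_{x\in(0,1),\,x\ne p}\frac{(x-p)^2}{2d_\gamma(p\|x)} .
\end{equation}
By Theorem~\ref{thm:main}(ii) for a Bernoulli base, no smaller constant works for all $\theta$. The best constant in Hoeffding's lemma is therefore
\begin{equation}\label{eq:h}
h(\alpha):=\sup_{\theta>-\alpha}\ \sup_{H\text{ on }[0,1]}(\theta+1)\,\so[Y]=\sup_{p\ne x}\frac{(x-p)^2}{2d_\gamma(p\|x)} .
\end{equation}
The variance gives $h(\alpha)\ge(1-\alpha)/4$, and \eqref{eq:elder} suggests equality. This is true only for small discounts. Let
\[
\alpha_1:=\frac{7-3\sqrt5}2\approx0.1459,
\]
and let $\alpha_2\approx0.2847$ be the unique root in $(0,1)$ of $1-t+2t\ln t=0$. For $0<\alpha<\frac12$ and $\tau>0$, define
\begin{equation}\label{eq:curve}
\xi(\tau):=\beta\coth\beta\tau-\alpha\coth\alpha\tau,\qquad
\ell(\tau):=\frac{\coth\tau-\beta\coth\beta\tau}\alpha,\qquad
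F:=\beta+\alpha\ell^2-\xi^2 .
\end{equation}

\begin{theorem}[Hoeffding's lemma for the Pitman--Yor process]\label{thm:hoeffding}
There are three regimes.
\begin{enumerate}
\item[\textbf{(i)}] \emph{Variance regime.} If $0\le\alpha\le\alpha_1$, then $h(\alpha)=(1-\alpha)/4$. Moreover, for every $\theta>-\alpha$,
\[
\max_{H\text{ on }[0,1]}\so[Y]=\frac{1-\alpha}{4(\theta+1)} .
\]
\item[\textbf{(ii)}] \emph{Intermediate regime.} If $\alpha_1<\alpha<\alpha_2$, then $h(\alpha)=F(\tau_c)/4$, where $\tau_c$ is the unique positive solution of
\[
(\xi+\ell)^2=2F\,d_\gamma\Big(\frac{1-\ell}2\,\Big\|\,\frac{1+\xi}2\Big).
\]
In this regime, $h(\alpha)$ is strictly larger than both $(1-\alpha)/4$ and $\alpha_2(1-\alpha_2)$.
\item[\textbf{(iii)}] \emph{Constant regime.} If $\alpha_2\le\alpha<1$, then $h(\alpha)=\alpha_2(1-\alpha_2)\approx0.2036$.
\end{enumerate}
In particular, if $\alpha>\alpha_1$, the displayed equality in (i) fails for all large $\theta$.
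\end{theorem}

Thus the worst-case variance vanishes as $\alpha\to1$, whereas the Hoeffding constant stops improving at $\alpha_2$. In regime (iii), the extremal functionals are indicators of sets whose prior mass tends to zero.

By \eqref{eq:h}, the proof in Appendix~\ref{app:hoeffding} amounts to finding the best Pinsker constant for R\'enyi divergences of order $\gamma>1$. Orders $\gamma\le1$ are treated by \citet{gilardoni}. The minimum of $D_\gamma$ at fixed total variation was studied by \citet{sason} and by \citet{wks}, who give the branch \eqref{eq:branch} below in closed form. The curve \eqref{eq:curve} is analogous to the parametrization of \citet{fht} for $\gamma=1$.

\section{Application to symmetric 3-mass base measures}\label{sec:three}

Let $\P(X=-1)=\P(X=1)=p$ and $\P(X=0)=1-2p$, with $0<p\le\frac12$. Then $Y$ is the difference between the random probabilities of two disjoint sets of prior mass $p$. \citet{ama} show that $X$ is strictly sub-Gaussian exactly when $p\ge\frac16$. For this base, we can decide strict sub-Gaussianity of $Y$ at each value of $\theta$.

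\begin{theorem}[Phase boundary for a symmetric 3-mass base]\label{thm:three}
For all $0\le\alpha<1$ and $\theta>-\alpha$, the mean $Y$ is strictly sub-Gaussian, that is $\so[Y]=2p(1-\alpha)/(\theta+1)$, if and only if
\[
p\ge p_c(\alpha,\theta):=\frac16\left(1-\frac{2(\theta+\alpha)}{(\theta+1)(2-\alpha)(3-\alpha)}\right)^{-1}.
\]
\end{theorem}

The threshold tends to $\frac16$ as $\theta\downarrow-\alpha$. For the Dirichlet process it equals $(\theta+1)/(4\theta+6)$. The case $p=\frac12$ gives the following statement.

\begin{corollary}
If $H(A)=\frac12$, then $P(A)$ is strictly sub-Gaussian if and only if $3(\theta+\alpha)\le(\theta+1)(2-\alpha)(3-\alpha)$. This holds for all $\theta$ if and only if $\alpha\le(5-\sqrt{13})/2\approx0.697$.
\end{corollary}

Theorem~\ref{thm:three} is proved in Appendix~\ref{app:symmetric} by comparing all moments of $Y$ with Gaussian ones.

\section{Optimal variance proxy for a discrete uniform base measure}\label{sec:uniform}

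The discrete uniform law is strictly sub-Gaussian \citep{ama}. By Theorem~\ref{thm:three}, this property does not always pass to Dirichlet means. For the uniform law it does.

\begin{theorem}[Dirichlet means of the discrete uniform law]\label{thm:uniform}
Let $\alpha=0$ and let $X$ be uniform on $\{1,\dots,N\}$ with $N\ge2$. For every $\theta>0$,
\[
\so[Y]=\Var[Y]=\frac{N^2-1}{12(\theta+1)} .
\]
\end{theorem}

The proof is at the end of Appendix~\ref{app:symmetric}.

\section{Discussion}

Theorem~\ref{thm:main} reduces the optimal proxy of any Dirichlet or Pitman--Yor mean to an optimization over perturbations of the base measure. The reduction is exact for the supremum of $(\theta+1)\so[Y]$ over $\theta$ and in both limits. At a general fixed $\theta$, we prove it only up to the factor $10/(1-\alpha)$, which we have not optimized.

Three questions remain open. First, for $\alpha>\alpha_1$, we have not determined the set of $\theta$ for which the equality in Theorem~\ref{thm:hoeffding}(i) holds. Second, we expect $\so[Y]/\Var[Y]$ to be non-decreasing in $\theta$. This would give every functional at most one transition out of strict sub-Gaussianity, as in Theorem~\ref{thm:three}. Third, our arguments use the transform \eqref{eq:CR} below, and do not cover other Gibbs-type processes.

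\appendix

\section{Proofs for Section~\ref{sec:charac}}\label{app:charac}

We assume that $\E X=0$ and write $M:=M_Y$. We first collect the known results that we use.

\paragraph{Entropy inequalities.}
R\'enyi divergences are non-decreasing in their order and satisfy the data processing inequality. See \citet{veh} for these facts and for Pinsker's inequality. Let $q$ be a bounded density, that is, $q\ge0$ and $\E q=1$. Optimizing over $t$ in $\E[q\,tU]\le\E[q\ln q]+\ln\E e^{tU}$ gives, as in \citet{bg},
\begin{equation}\label{eq:DV}
\ln\E e^{tU}\le c+\tfrac12\sigma^2t^2\ \text{ for all }t\in\R
\quad\Longrightarrow\quad
\E[qU]^2\le2\sigma^2\big(c+\E[q\ln q]\big).
\end{equation}
By Fatou's lemma, $\so$ is lower semicontinuous under convergence in law of centered variables.

\paragraph{Transform identities.}
For $g>0$ with $\ln g$ bounded, put $\|g\|_\alpha:=H(g^\alpha)^{1/\alpha}$ and $\|g\|_0:=e^{H(\ln g)}$. The identity of \citet{cr} and \citet{tsilevich}, reviewed in \citet[Sections 2.7 and 5.7]{pitman18}, states that
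\begin{equation}\label{eq:CR}
\E[P(g)^{-\theta}]=\|g\|_\alpha^{-\theta}\quad(\theta\ne0),\qquad\E[\ln P(g)]=\ln\|g\|_\alpha\quad(\theta=0).
\end{equation}
Let $c(g):=\|g\|_\alpha^{-\theta-\alpha}$. Differentiating \eqref{eq:CR} along $g+tf$ gives \eqref{eq:I1} for bounded $f$, and then for integrable $f$ by dominated convergence. Taking $f=1$ and differentiating along $g+t$ gives \eqref{eq:I2}:
\begin{align}
\E[P(f)P(g)^{-\theta-1}]&=c(g)\,H(fg^{\alpha-1}),\label{eq:I1}\\
\E[P(g)^{-\theta-2}]&=c(g)\Big(sH(g^{\alpha-2})+(1-s)\frac{H(g^{\alpha-1})^2}{H(g^\alpha)}\Big).\label{eq:I2}
\end{align}
Suppose that $\alpha,\theta>0$. Let $P_j$ be independent $(\alpha,0)$ processes with base $H$ and means $Z_j$, and let $(\widetilde W_j)$ be an independent sequence of $(0,\theta)$ weights. Then \citep{py,jlp}
\begin{equation}\label{eq:composition}
Y\overset{d}{=}\sum_{j\ge1}\widetilde W_jZ_j .
\end{equation}
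For bounded $X$, this follows by applying \eqref{eq:CR} twice with $g(x)=1-zx$ and comparing moments.

Finally, let $\nu=\rho H\in\mathcal N$, $D:=D_\gamma(H\|\nu)$ and $g:=\rho^{-\gamma}$. The definitions give
\begin{equation}\label{eq:dual}
g^{\alpha-1}=\rho,\qquad\ln\|g\|_\alpha=\gamma D,\qquad\nu(g)=H(g^\alpha)=e^{\alpha\gamma D},\qquad D=\ln\|g\|_\alpha-\ln\nu(g).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
We have $Y=V_1X_1+(1-V_1)Y'$, where $V_1$, $X_1$ and $Y'$ are independent and $Y'$ has the law of $Y$. The variable $\lambda(1-V_1)$ has density $\theta\lambda^{-\theta}t^{\theta-1}$ on $(0,\lambda)$. Hence
\[
\rho_\lambda(x)=\theta\lambda^{-\theta}e^{-M(\lambda)}\int_0^\lambda t^{\theta-1}e^{(\lambda-t)x+M(t)}\,dt .
\]
This function is smooth and positive, and tends to $1$ uniformly on the support of $H$ as $\lambda\downarrow0$. With $u:=M'(\lambda)$, differentiation gives
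\begin{equation}\label{eq:flow}
\partial_\lambda\rho_\lambda=(x-u)\rho_\lambda+\frac\theta\lambda(1-\rho_\lambda).
\end{equation}
Since $H(\rho_\lambda)=1$, integrating \eqref{eq:flow} against $H$ shows that $\delta(\nu_\lambda)=u$. Put
\[
J:=\KL(H\|\nu_\lambda),\qquad v:=\Var_{\nu_\lambda}[x],\qquad\chi:=H(1/\rho_\lambda)-1=\Var_{\nu_\lambda}[1/\rho_\lambda].
\]
Multiply \eqref{eq:flow} by $x$, respectively by $-1/\rho_\lambda$, and integrate against the centered measure $H$. This gives
\[
u'=v-\frac{\theta u}\lambda,\qquad J'=u-\frac{\theta\chi}\lambda .
\]
The left side of the identity tends to $0$ as $\lambda\downarrow0$, and its derivative is
\[
u+\theta\lambda u'-(\theta+1)^2J'
=\theta\lambda\Big(v-\frac{2(\theta+1)}\lambda u+\frac{(\theta+1)^2}{\lambda^2}\chi\Big).
\]
The covariance of $x$ and $1/\rho_\lambda$ under $\nu_\lambda$ is $-u$. So the last bracket is the variance of $x+(\theta+1)/(\lambda\rho_\lambda)$ under $\nu_\lambda$.
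\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Replacing $X$ by $-X$ if necessary, we may assume $\lambda>0$. Let $q:=e^{\lambda Y-M(\lambda)}$. A maximizer satisfies \eqref{eq:tangency}, so
\[
\E[q\ln q]=-\E[\ln q]=M(\lambda).
\]
In each case below we take $\nu:=\E[qR]$, where $R$ is a random probability measure with $\E R=H$. Since $\ln q$ is bounded, so is $\ln(d\nu/dH)$. Data processing gives $\KL(\nu\|H)\le\E[q\ln q]=M(\lambda)$. It remains to check that $\delta(\nu)=M'(\lambda)$, which also gives $\nu\ne H$, and that $D:=D_\gamma(H\|\nu)\le M(\lambda)/(\theta+1)$. We use the function $g$ of \eqref{eq:dual}.

\medskip\noindent\textbf{Case $\alpha=0$.} Take $R=\delta_{X_1}$. Both claims follow from Proposition~\ref{prop:identity} and \eqref{eq:tangency}.

\medskip\noindent\textbf{Case $\alpha>0$, $\theta\ge0$.} Realize $Y$ as in \eqref{eq:composition} if $\theta>0$, and as $Y=Z_1$ if $\theta=0$. Take $R=P_1$, and let $\tilde q:=\E[q\mid P_1]=\E[q\mid Z_1]$. Then
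\[
\delta(\nu)=\E[\tilde qZ_1]=M'(\lambda),\qquad-\E[\ln\tilde q]\le\frac{M(\lambda)}{\theta+1}.
\]
For $\theta>0$, this is the first case with the law of $Z_1$ as base. For $\theta=0$, it holds because $\tilde q=q$. By Jensen's inequality and \eqref{eq:CR},
\[
\ln\nu(g)=\ln\E[\tilde qP_1(g)]\ge\E[\ln\tilde q]+\ln\|g\|_\alpha .
\]
Hence $D\le-\E[\ln\tilde q]$ by \eqref{eq:dual}.

\medskip\noindent\textbf{Case $-\alpha<\theta<0$.} Take $R=P$, so that $\delta(\nu)=\E[qY]=M'(\lambda)$. Put $a:=-\theta\in(0,1)$ and $b:=a/(1-a)$. By \eqref{eq:CR} and H\"older's inequality,
\[
\|g\|_\alpha^a=\E\big[(qP(g))^aq^{-a}\big]\le\nu(g)^a\,\E[q^{-b}]^{1-a}.
\]
As $\lambda$ is a global maximizer, $M(-b\lambda)\le b^2M(\lambda)$. Therefore
\[
D\le\frac1b\ln\E[q^{-b}]=M(\lambda)+\frac{M(-b\lambda)}b\le(1+b)M(\lambda)=\frac{M(\lambda)}{\theta+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
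Write $\Sigma:=\Sigma_{\alpha,\theta}(H)$ and $\sigma^2:=\so[Y]$. The bound $\Sigma\le S_\alpha(H)/(\theta+1)$ is clear.

\medskip\noindent\textbf{Upper bound.} First let $X$ be bounded. Taking $\rho=1+tx$ with $t\to0$ gives $\Sigma\ge s\Var[X]=\Var[Y]$. So we may assume $\sigma^2>\Var[Y]$. The function $2M(\lambda)/\lambda^2$ tends to $\Var[Y]$ at $0$ and to $0$ at infinity, so it has a global maximizer $\lambda\neq0$. By \eqref{eq:tangency} and Proposition~\ref{prop:transfer},
\[
\sigma^2=\frac{2M(\lambda)}{\lambda^2}=\frac{M'(\lambda)^2}{2M(\lambda)}\le\Sigma .
\]
For general $X$, let $f_n(X)$ be the conditional expectations of $X$ along refining finite partitions that generate the Borel sets, and let $H_n$ be their laws. Then $\sum_jW_jf_n(X_j)\to Y$ in $L^1$. For any positive density $\rho$ with respect to $H_n$, the pairs $(H_n,\rho H_n)$ and $(H,(\rho\circ f_n)H)$ have the same divergences and the same shift $\delta$. So $\Sigma_{\alpha,\theta}(H_n)\le\Sigma$, and lower semicontinuity gives $\sigma^2\le\Sigma$.

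\medskip\noindent\textbf{Lower bound.} Assume $\sigma^2<\infty$. A $\mathrm{Beta}(1+\beta,\theta+\alpha)$ variable is stochastically larger than a $\mathrm{Beta}(1,\theta+\alpha)$ variable, and $\ln(1/s)\le(\theta+\alpha)/\beta$. Thus
\[
\P(V_1\ge0.9)\ge\E[V_1\mathbf 1_{V_1\ge0.9}]\ge s\,10^{-\theta-\alpha}\ge e^{-c},\qquad c:=3.32\,\frac{\theta+1}\beta .
\]
By Jensen's inequality given $(V_1,X_1)$, and because $v\mapsto\E e^{\lambda vX}$ is non-decreasing on $\R_+$,
\begin{equation}\label{eq:stick}
e^{\sigma^2\lambda^2/2}\ge\E e^{\lambda V_1X_1}\ge e^{-c}\,\E e^{0.9\lambda X}.
\end{equation}
Fix $\nu=\rho H\in\mathcal N$, and let $\Delta$ be the maximum in the definition of $\Sigma$. Then
\[
J:=\KL(H\|\nu)=H(\rho-1-\ln\rho)\le\frac\Delta{\theta+1}.
\]
Put $y:=(\rho-1)_+$, $w:=H(y)\in(0,1]$ and $\mu:=(y/w)H$, so that
\[
\delta(\nu)=w\int x\,d\mu-H\big(x(1-\rho)_+\big).
\]
For the second term, we use $(1-\rho)_+^2\le2(\rho-1-\ln\rho)$ and $\Var[X]\le\sigma^2/s$. By Cauchy--Schwarz,
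\[
H\big(x(1-\rho)_+\big)^2\le2J\Var[X]\le2\sigma^2\Delta/\beta .
\]
For the first term, $w$ is the total variation distance between $H$ and $\nu$, so $w^2\le J/2$ by Pinsker's inequality. Next, $w\ln(y/w)\le w\ln(1+y/w)\le\ln(1+y)$ by concavity, and $(2+y)\ln(1+y)\ge2y$. Hence
\[
w^2\,\KL(\mu\|H)\le H\big(y\ln(1+y)\big)\le2H\big((1+y)\ln(1+y)-y\big)\le2\,\KL(\nu\|H)\le2\Delta .
\]
Now \eqref{eq:DV} and \eqref{eq:stick} give
\[
\Big(w\int x\,d\mu\Big)^2\le\frac{2\sigma^2}{0.81}\big(w^2c+w^2\,\KL(\mu\|H)\big)\le\frac{2(1.66+2)}{0.81}\,\frac{\sigma^2\Delta}\beta\le9.04\,\frac{\sigma^2\Delta}\beta .
\]
Since $(\sqrt2+\sqrt{9.04})^2<20$, we get $\delta(\nu)^2\le20\sigma^2\Delta/\beta$. Thus $\Sigma\le10\sigma^2/\beta$.

\medskip\noindent\textbf{Limit $\theta\downarrow-\alpha$.} By \eqref{eq:DV}, $\sigma^2\le\Sigma\le\so[X]$. Moreover $\E|Y-X_1|\le2(1-s)\E|X|\to0$, and lower semicontinuity applies.

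\medskip\noindent\textbf{Limit $\theta\to\infty$.} Fix $\nu=\rho H\in\mathcal N$, take $g$ and $D$ as in \eqref{eq:dual}, and let $q:=P(g)^{-\theta-1}/c(g)$. By \eqref{eq:I1}, $\E q=1$ and $\E[qY]=\delta(\nu)$. By Jensen's inequality and \eqref{eq:I2},
\begin{align*}
\E[q\ln q]&\le-\ln c(g)+(\theta+1)\ln\E[q/P(g)]\\
&=(\theta+\alpha)\gamma D+(\theta+1)\ln\big(sH(\rho^{1+\gamma})+(1-s)e^{-\alpha\gamma D}\big)\le\theta D+C_\nu ,
\end{align*}
where $C_\nu:=\beta\big(e^{\alpha\gamma D}H(\rho^{1+\gamma})-1\big)$ does not depend on $\theta$. So \eqref{eq:DV} gives $\sigma^2\ge\delta(\nu)^2/(2\theta D+2C_\nu)$. Letting $\theta\to\infty$ and then taking the supremum over $\nu$, we obtain $\liminf(\theta+1)\sigma^2\ge S_\alpha(H)$. Together with (i), this proves both limits.
\end{proof}

\section{Proofs for Section~\ref{sec:hoeffding}}\label{app:hoeffding}

For $\alpha=0$, Pinsker's inequality gives $h(0)=\frac14$. Assume now that $0<\alpha<\frac12$. For $0<u<2$, let
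\[
I(u):=\min\{d_\gamma(p\|x):\ 0\le p<x<1,\ x-p=u/2\}.
\]
By \eqref{eq:h} and symmetry, $4h(\alpha)=\sup_ur(u)$, where $r(u):=u^2/(2I(u))$.

Let $\psi(t):=(t\coth t)'$, which increases from $0$ to $1$ on $\R_+$. From \eqref{eq:curve},
\begin{equation}\label{eq:integrals}
\xi(\tau)=\int_\alpha^\beta\psi(k\tau)\,dk,\qquad\ell(\tau)=\frac1\alpha\int_\beta^1\psi(k\tau)\,dk .
\end{equation}
So $\xi,\ell\in(0,1)$, and $u=\xi+\ell$ increases from $0$ to $2\beta$. We regard $F$ as a function of $u\in(0,2\beta)$, and set $F(u):=u(2-u)$ on $[2\beta,2)$. This function is continuous, with $F(0+)=\beta$ and $F(2\beta)=4\alpha\beta$.

\begin{lemma}[Minimal divergence]\label{lem:I}
For $u=\xi+\ell<2\beta$, the minimum defining $I(u)$ is attained at $p=(1-\ell)/2$, $x=(1+\xi)/2$, and not at $p=0$. For $u\ge2\beta$,
\begin{equation}\label{eq:branch}
I(u)=-\ln(1-u/2).
\end{equation}
In both cases, $I'(u)=u/F(u)$.
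\end{lemma}

\begin{proof}
Put $a:=p/x$ and $b:=(1-p)/(1-x)$. The function $\Phi:=e^{(\gamma-1)d_\gamma(p\|x)}=xa^\gamma+(1-x)b^\gamma$ is jointly convex in $(p,x)$. In particular $e^{(\gamma-1)I}$ is convex, so $I$ is continuous. We have
\[
\partial_x\Phi=(\gamma-1)(b^\gamma-a^\gamma),\qquad\partial_p\Phi=-\gamma(b^{\gamma-1}-a^{\gamma-1}).
\]
At $p=0$, the sum of these derivatives is non-negative exactly when $x\ge\beta$. So $p=0$ is a minimizer exactly when $u\ge2\beta$, which gives \eqref{eq:branch} and the formula for $I'$ in that range.

For $\tau>0$, let $\kappa:=\sinh(\alpha\tau)/(\alpha\sinh\tau)$. Since $\alpha+\beta=1$, the addition formulas give
\begin{equation}\label{eq:kappa}
\cosh\beta\tau-\xi\sinh\beta\tau=1/\kappa,\qquad\cosh\beta\tau-\ell\sinh\beta\tau=\kappa .
\end{equation}
Let $p=(1-\ell)/2$, $x=(1+\xi)/2$, $a_0:=\kappa e^{-\beta\tau}$ and $b_0:=\kappa e^{\beta\tau}$. Then \eqref{eq:kappa} reads $xa_0+(1-x)b_0=1$ and $p/a_0+(1-p)/b_0=1$, which force $a=a_0$ and $b=b_0$. At this point,
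\[
\partial_x\Phi+\partial_p\Phi=2\gamma\kappa^{\gamma-1}(\alpha\kappa\sinh\tau-\sinh\alpha\tau)=0,
\]
so it is a minimizer. Differentiating along the curve gives
\[
I'(u)=\frac{b^\gamma-a^\gamma}{2\Phi}=\frac1{\coth\tau-\xi}.
\]
The product of the two equations \eqref{eq:kappa} gives $(\xi+\ell)\coth\beta\tau=1+\xi\ell$. Since $\coth\tau=\beta\coth\beta\tau+\alpha\ell$,
\[
u/I'(u)=\beta(1+\xi\ell)+(\xi+\ell)(\alpha\ell-\xi)=F.\qedhere
\]
\end{proof}

\begin{lemma}[Variations of $F$]\label{lem:F}
If $\alpha\le\alpha_1$, then $F$ is strictly decreasing on $(0,2)$. If $\alpha>\alpha_1$, it is first strictly increasing and then strictly decreasing.
\end{lemma}

\begin{proof}
On $[2\beta,2)$, $F$ decreases because $2\beta>1$. Differentiating twice the identity
\[
\int_\R\big(1-\tanh z\tanh(z-t)\big)\,dz=2t\coth t
\]
shows that $2\psi'$ is the convolution of $\cosh^{-2}$ with itself. So $\psi'$ is even, positive and log-concave. As it is analytic and non-constant, $(\ln\psi')'$ is negative and non-increasing on $(0,\infty)$. Hence $\partial_\tau\ln\psi'(k\tau)$ is strictly decreasing in $k>0$. It follows that $\psi'(k\tau)/\psi'(\beta\tau)$ increases with $\tau$ for $k<\beta$, and decreases for $k>\beta$.

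By \eqref{eq:integrals}, $\xi'/\ell'$ is therefore strictly increasing in $\tau$. So is $\xi/\ell$, because $\xi(0+)=\ell(0+)=0$. Both ratios start from $(1-2\alpha)/(2-\alpha)$. The lemma now follows from
\[
\frac{dF}{d\tau}=2\ell\ell'\Big(\alpha-\frac\xi\ell\cdot\frac{\xi'}{\ell'}\Big),\qquad
(1-2\alpha)^2-\alpha(2-\alpha)^2=(1-\alpha)(\alpha^2-7\alpha+1),
\]
since $\alpha_1$ is the smaller root of the last factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
Let $G:=FI-u^2/2$. By Lemma~\ref{lem:I}, we have $r'=I'G/I^2$, and $G'=IF'$ for $u\ne2\beta$. Also $G(0+)=0$, $G(2-)=-2$ and $r(0+)=\beta$.

If $\alpha\le\alpha_1$, then $G<0$ by Lemma~\ref{lem:F}, so $4h(\alpha)=\beta$. For each $\theta$, the Bernoulli base with mean $\frac12$ gives $\Var[Y]=\beta/(4(\theta+1))$. This proves (i), including for $\alpha=0$.

If $\alpha_1<\alpha<\frac12$, then $G$ increases and then decreases, so it has a unique zero $u_c$. This is the maximizer of $r$, and $4h(\alpha)=r(u_c)=F(u_c)>\beta$. For $u=2(1-t)\ge2\beta$, \eqref{eq:branch} gives
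\[
G(u)=-2(1-t)(1-t+2t\ln t).
\]
Put $u_*:=2(1-\alpha_2)$. If $\alpha\ge\alpha_2$, then $u_*\ge2\beta$, so $u_c=u_*$ and $h(\alpha)=\alpha_2(1-\alpha_2)$. If $\alpha<\alpha_2$, then $G(2\beta)<0$, so $u_c<2\beta$, which gives the formula in (ii). In this case $I(u_*)<-\ln\alpha_2$ by Lemma~\ref{lem:I}, so $4h(\alpha)\ge r(u_*)>4\alpha_2(1-\alpha_2)$.

If $\alpha\ge\frac12$, then $h(\alpha)\le h(\alpha_2)$ because $d_\gamma$ is non-decreasing in $\gamma$. Taking $x=1-\alpha_2$ and $p\downarrow0$ in \eqref{eq:h} gives the reverse inequality.

Finally, for every $\alpha>\alpha_1$ we have shown $h(\alpha)>\beta/4$. So some Bernoulli base has $S_\alpha(H)>\beta/4$, and the last assertion follows from Theorem~\ref{thm:main}(ii).
\end{proof}

\section{Proofs for Sections~\ref{sec:three} and~\ref{sec:uniform}}\label{app:symmetric}

Let $X$ be bounded and symmetric. For small $z$, put $g(x):=1-zx$ and $y:=z^2$. Define the power series in $y$
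\[
A_j:=H(g^{\alpha-j}),\qquad L:=\frac{A_1-A_0}{\beta\Var[X]\,y},\qquad\Psi:=sA_2+(1-s)\frac{A_1^2}{A_0}-L .
\]
We write $[A]_n$ for the coefficient of $y^n$ in $A$, and $A\succeq B$ if $[A]_n\ge[B]_n$ for all $n$. The rising factorial is $(t)_n$. Note that $[\Psi]_0=0$.

\begin{lemma}[Moment criterion]\label{lem:moments}
If $\Psi\succeq0$, then $Y$ is strictly sub-Gaussian. If $[\Psi]_1<0$, it is not.
\end{lemma}

\begin{proof}
Let $\mu_n:=\E Y^n$, which vanishes for odd $n$. We have $H(xg^{\alpha-1})=(A_1-A_0)/z=(\theta+1)\mu_2zL$. Expanding \eqref{eq:I2}, and \eqref{eq:I1} with $f(x)=x$, we obtain
\[
\sum_{n\ge0}\frac{(\theta+2)_{2n}}{(2n)!}\Big(\mu_{2n}-\frac{\mu_{2n+2}}{(2n+1)\mu_2}\Big)y^n=c(g)\,\Psi .
\]
The series $c(g)$ has constant term $1$. Its coefficients are non-negative, because $1-A_0\succeq0$ for $\alpha>0$, and $-H(\ln g)\succeq0$. So $\Psi\succeq0$ implies $\mu_{2n+2}\le(2n+1)\mu_2\mu_{2n}$ for all $n$. Summing the exponential series then gives $\E e^{\lambda Y}\le e^{\mu_2\lambda^2/2}$. If $[\Psi]_1<0$, then $\mu_4>3\mu_2^2$, and this inequality fails for small $\lambda\ne0$.
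\end{proof}

For the 3-mass law, put $r:=2p$. Then
\[
L_n:=[L]_n=\frac{(1+\beta)_{2n}}{(2n+1)!},
\]
and for $n\ge1$,
\begin{equation}\label{eq:coeffs}
[A_2]_n=r(2n+1)L_n,\qquad[A_0]_n=-\frac{\alpha\beta r}{2n}L_{n-1},\qquad\frac{L_n}{L_{n-1}}=1-\frac{\alpha\beta}{2n}-\frac{\alpha(1+\alpha)}{2n+1}.
\end{equation}
Let $e_1:=0$, and $e_n:=[L^2]_{n-2}/L_{n-1}$ for $n\ge2$.

\begin{lemma}[A convolution bound]\label{lem:conv}
For $n\ge2$, we have $\dfrac{2n+1}{n-1}\,e_n\ge\varepsilon:=\min\Big\{9,\dfrac{15}{1+2\beta}\Big\}$.
\end{lemma}

\begin{proof}
Let $j:=n-1$, $O_j:=\sum_{i=0}^{j-1}\frac1{2i+1}$ and $\Lambda_i:=(2i+1)L_i=\prod_{t=1}^{2i}(1+\beta/t)$. Since $\Lambda_i\Lambda_{i'}\ge\Lambda_{i+i'}$,
\[
[L^2]_{j-1}\ge\Lambda_{j-1}\sum_{i+i'=j-1}\frac1{(2i+1)(2i'+1)}=\frac{\Lambda_{j-1}O_j}j .
\]
Moreover,
\[
\frac{\Lambda_j}{\Lambda_{j-1}}\le1+\frac{2\beta}{2j-1},\qquad O_j\ge\frac{3j^2(6j-1)}{(2j-1)(2j+1)(2j+3)} .
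\]
The first bound uses $\beta^2\le\beta$. The second is an equality at $j=1$, and from $j$ to $j+1$ the difference of its two sides increases by
\[
\frac{8j(j-2)^2}{(2j-1)(2j+1)(2j+3)(2j+5)}\ge0.
\]
Combining these bounds,
\[
\frac{2j+3}j\,e_{j+1}\ge\frac{3(6j-1)}{2j-1+2\beta}.
\]
The right side is monotone in $j$, equals $15/(1+2\beta)$ at $j=1$, and tends to $9$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Since $A_1=A_0+\beta ryL$ and $1/A_0\succeq1$,
\[
A_1^2/A_0\succeq A_0+2\beta ryL+\beta^2r^2y^2L^2,
\]
with equality of the coefficients of $y$. By \eqref{eq:coeffs}, for $n\ge1$,
\[
\frac{[\Psi]_n}{L_{n-1}}\ge b_n:=rs(2n+1-2\alpha)+(1-s)(2\beta r+\beta^2r^2e_n)-1+\frac{\alpha\beta(1-r)}{2n}+\frac{\alpha(1+\alpha)}{2n+1},
\]
with equality for $n=1$. Put
\[
k:=(1-s)\beta r\in[0,\beta],\qquad\eta:=\frac{3(3+\beta)}{(1+\beta)(2+\beta)},\qquad\text{so that}\quad\beta\eta=3-\frac6{(1+\beta)(2+\beta)} .
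\]
Then
\[
[\Psi]_1=b_1=L_1(3rs+\eta k-1)=L_1(p/p_c-1).
\]
By Lemma~\ref{lem:moments}, the condition $p\ge p_c$ is necessary.

Assume now that it holds, so that $b_1\ge0$ and $3rs\ge(1-\eta k)_+$. It suffices to show that $b_n\ge b_1$ for $n\ge2$. We have
\[
\frac{2n+1}{n-1}(b_n-b_1)=2(2n+1)rs+(1-s)\beta^2r^2\,\frac{2n+1}{n-1}e_n-\frac{2n+1}{2n}\alpha\beta(1-r)-\frac23\alpha(1+\alpha).
\]
By Lemma~\ref{lem:conv}, and since $(1-s)\beta^2r^2\ge k^2$ and $\beta r\ge k$, this is at least
\[
\Gamma(k):=\frac{10}3(1-\eta k)_++\varepsilon k^2-\frac54\alpha(\beta-k)-\frac23\alpha(1+\alpha).
\]
We show that $\Gamma>0$ on $[0,\beta]$.

\medskip\noindent\textbf{First, $\beta\ge0.3$.} Both $1/\eta$ and $1/((1+2\beta)\eta^2)$ increase with $\beta$, because $(2+\beta)/(3+\beta)$ and $(1+\beta)^2/(1+2\beta)$ do. Evaluating at $\beta=0.3$ gives $1/\eta\ge0.3$ and $\varepsilon/\eta^2\ge0.81$. With $t:=\eta k$,
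\[
\Gamma(k)\ge\frac{10}3(1-t)_++0.81\,t^2+\frac38\alpha t-\frac54\alpha\beta-\frac23\alpha(1+\alpha).
\]
The right side is minimal over $t\ge0$ at $t=1$, where it equals $0.81-\alpha(37-14\alpha)/24$. For $\alpha\le0.7$, this is at least $0.81-0.794>0$.

\medskip\noindent\textbf{Second, $\beta<0.3$.} Here $\varepsilon=9$, $\eta>3.3$ and $\eta k\le\beta\eta<1$. So $\Gamma'(k)\le-11+5.4+1.25<0$, and
\[
\Gamma(k)\ge\Gamma(\beta)=\frac{20}{(1+\beta)(2+\beta)}-\frac{20}3+9\beta^2-\frac23(1-\beta)(2-\beta).
\]
Since $(1+\beta)(2+\beta)<3$, the derivative of the right side in $\beta$ is at most $-\frac{14}3+\frac{110}9\beta<0$. Its value at $\beta=0.3$ exceeds $0.81-0.794>0$.

\medskip
Thus $\Psi\succeq0$, and Lemma~\ref{lem:moments} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Center $X$ and let $m_n:=\E X^n$. For $\alpha=0$, we have $A_0=1$, $A_1=\sum_nm_{2n}y^n$ and $A_2=\sum_n(2n+1)m_{2n}y^n$. Since $m_{2i}m_{2n-2i}\le m_{2n}$, we have $A_2\succeq A_1^2$.

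The monic orthogonal polynomials of $X$ are the centered discrete Chebyshev polynomials. Their recurrence coefficients are \citep[Section 1.5]{gautschi}
\[
\omega_k=\frac{k^2(N^2-k^2)}{4(4k^2-1)}\quad(1\le k<N),
\]
and we set $\omega_k=0$ for $k\ge N$. The moment series is the associated continued fraction
\[
A_1=\cfrac1{1-\cfrac{\omega_1y}{1-\cfrac{\omega_2y}{1-\cdots}}}=\frac1{1-\omega_1yB},
\]
where $B$ is the same fraction built from $(\omega_{k+1})_{k\ge1}$. The coefficients of such a fraction are polynomials in the $\omega_k$ with non-negative coefficients. The sequence $(\omega_k)$ is non-increasing, so $A_1\succeq B$. As $\omega_1=\Var[X]$, we have $L=A_1B$. Hence $\Psi\succeq A_1^2-A_1B\succeq0$, and Lemma~\ref{lem:moments} applies.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Arbel et~al.(2020)]{amn} J. Arbel, O. Marchal and H. D. Nguyen. On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables. \emph{ESAIM Probab. Stat.} 24, 2020.

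\bibitem[Atouani et~al.(2025)]{ama} S. Atouani, O. Marchal and J. Arbel. Optimal sub-Gaussian variance proxy for 3-mass distributions. arXiv preprint, October 2025.

\bibitem[Belomestny et~al.(2023)]{belomestny} D. Belomestny, P. M\'enard, A. Naumov, D. Tiapkin and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056, 2023.

\bibitem[Bobkov and G\"otze(1999)]{bg} S. G. Bobkov and F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.

\bibitem[Boucheron et~al.(2013)]{blm} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Buldygin and Kozachenko(1980)]{bk} V. V. Buldygin and Yu. V. Kozachenko. Sub-Gaussian random variables. \emph{Ukrainian Math. J.} 32, 1980.

\bibitem[Cifarelli and Regazzini(1990)]{cr} D. M. Cifarelli and E. Regazzini. Distribution functions of means of a Dirichlet process. \emph{Ann. Statist.} 18, 1990.

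\bibitem[Elder(2016)]{elder} S. Elder. Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065, 2016.

\bibitem[Fedotov et~al.(2003)]{fht} A. A. Fedotov, P. Harremo\"es and F. Tops{\o}e. Refinements of Pinsker's inequality. \emph{IEEE Trans. Inform. Theory} 49, 2003.

\bibitem[Feng(2007)]{feng} S. Feng. Large deviations for Dirichlet processes and Poisson--Dirichlet distribution with two parameters. \emph{Electron. J. Probab.} 12, 2007.

\bibitem[Ferguson(1973)]{ferguson} T. S. Ferguson. A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 1973.

\bibitem[Gautschi(2004)]{gautschi} W. Gautschi. \emph{Orthogonal Polynomials: Computation and Approximation}. Oxford University Press, 2004.

\bibitem[Gilardoni(2010)]{gilardoni} G. L. Gilardoni. On Pinsker's and Vajda's type inequalities for Csisz\'ar's $f$-divergences. \emph{IEEE Trans. Inform. Theory} 56, 2010.

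\bibitem[James et~al.(2008)]{jlp} L. F. James, A. Lijoi and I. Pr\"unster. Distributions of linear functionals of two parameter Poisson--Dirichlet random measures. \emph{Ann. Appl. Probab.} 18, 2008.

\bibitem[Kahane(1960)]{kahane} J.-P. Kahane. Propri\'et\'es locales des fonctions \`a s\'eries de Fourier al\'eatoires. \emph{Studia Math.} 19, 1960.

\bibitem[Kearns and Saul(1998)]{ks} M. Kearns and L. Saul. Large deviation methods for approximate probabilistic inference. In \emph{Uncertainty in Artificial Intelligence}, 1998.

\bibitem[Marchal and Arbel(2017)]{ma} O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.} 22, 2017.

\bibitem[Perrault(2025)]{perrault25} P. Perrault. Perturbed Kullback--Leibler deviation bounds for Dirichlet processes. arXiv:2503.17255, 2025.

\bibitem[Perrault et~al.(2024)]{perrault24} P. Perrault, D. Belomestny, P. M\'enard, \'E. Moulines, A. Naumov, D. Tiapkin and M. Valko. A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621, 2024.

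\bibitem[Pitman(1996)]{pitman96} J. Pitman. Some developments of the Blackwell--MacQueen urn scheme. In \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr. Ser. 30, 1996.

\bibitem[Pitman(2018)]{pitman18} J. Pitman. Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896, 2018.

\bibitem[Pitman and Yor(1997)]{py} J. Pitman and M. Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.} 25, 1997.

\bibitem[Sason(2015)]{sason} I. Sason. On the R\'enyi divergence, joint range of relative entropies, and a channel coding theorem. arXiv:1501.03616, 2015.

\bibitem[Tsilevich(1999)]{tsilevich} N. V. Tsilevich. Distribution of the mean value for certain random measures. \emph{J. Math. Sci.} 96, 1999.

\bibitem[van Erven and Harremo\"es(2014)]{veh} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60, 2014.

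\bibitem[Wienecke et~al.(2026)]{wks} K. Wienecke, G. Ko{\ss}mann and R. Schwonnek. A collection of Pinsker-type inequalities for quantum divergences. arXiv:2601.10395, 2026.

\end{thebibliography}

\end{document}
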